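# The Limits of Exact Certification Against Label Poisoning: A Sharp Regularization Threshold for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines, and hence infinitely wide neural networks, are known to admit exact polynomial-time certificates against label flipping in two cases: the square loss, and the hinge loss when $\kappa=C\max_i\sum_j|Q_{ij}|$ is at most $1$. We show that these cases exhaust what is possible in the worst case. For **every** convex classification-calibrated loss we give an explicit threshold $\kappa^*$. Up to $\kappa^*$, the model is linear in its labels and can be certified by sorting. At every larger $\kappa$, it is NP-hard to tell whether $n^{0.01}$ flips change a prediction or $\Omega(n)$ are needed. The threshold is $1$ for the hinge loss, $1/4$ for the squared hinge loss, and $0$ for cross-entropy. We then introduce **ShiftCert**, a certificate that remains valid above the threshold. At $\kappa=\kappa^*+\gamma$, its additive error for these three losses is of order $\sqrt\gamma\,n$, $\gamma n$ and $\gamma^3n$, respectively. All three rates are **optimal** among polynomial-time certificates unless P = NP.

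## 1 Introduction

An adversary who relabels part of a training set can change the predictions of the resulting classifier (Xiao et al., 2015). A *robustness certificate* is a lower bound on the number of label flips needed to change a given prediction. It is *exact* if it equals that number.

For wide neural networks, exact certificates use the equivalence with kernel machines under the neural tangent kernel (NTK; Jacot et al., 2018). LabelCert (Sabanayagam et al., 2025) certifies a soft-margin SVM through a mixed-integer program. ScaLabelCert (Mohgaonkar et al., 2026) replaces this program by sorting for two models. One is kernel ridge regression. The other is the SVM whose regularization parameter $C$ and training kernel $\mathbf Q$ satisfy

$$\kappa:=C\max_i\sum_j|Q_{ij}|\le 1 .$$

This inequality is a sufficient condition for one particular simplification. It does not exclude a different algorithm for $\kappa=2$, or for cross-entropy with very small $C$. The latter is plausible, since strongly regularized smooth losses converge to the small-$C$ SVM (van Rooyen et al., 2015). We therefore ask: *For a given loss, how small must $C$ be for exact certification to be tractable, and how much tightness must be given up when $C$ is slightly larger?*

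We make **three contributions**.

**1.** We determine the **tractability threshold of every convex calibrated loss** (Sec. 3.1). In particular, the constant $1$ above cannot be increased, and no fixed positive bound on $\kappa$ makes cross-entropy tractable. The closest hardness result we know, by Gupta et al. (2025), concerns exact computation for an unspecified consistent linear separator. Ours applies to the trained model itself and rules out approximation within nearly linear factors.

**2.** We derive **ShiftCert** (Sec. 3.2), which subtracts an explicit offset from the ScaLabelCert count. It gives polynomial-time certificates with tightness guarantees beyond the small-$C$ regime, including for cross-entropy.

**3.** We prove **matching lower bounds** (Sec. 4). The best achievable error grows from the threshold with exponent $1/2$ for the hinge loss, $1$ for the squared hinge loss, and $3$ for cross-entropy.

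**Paper organization.** Sec. 2 fixes the model, Secs. 3 and 4 state the results, and Secs. 5 and 6 discuss them. App. A contains all proofs, and App. B covers related work.

## 2 Preliminaries

**Notation.** Vectors and matrices are bold, $x_+=\max(x,0)$, and $\partial\ell$ is the subdifferential of $\ell$. We write $\mathbf A=C\mathbf Q$ and $\kappa(\mathbf A)=\max_i\sum_j|A_{ij}|$.

**Kernel Machines.** Fix a convex loss $\ell:\mathbb R\to\mathbb R$ that is differentiable at $0$, with $a:=-\ell'(0)>0$. For convex losses, this is the standard condition for classification calibration (Bartlett et al., 2006). Given feature vectors $\boldsymbol\phi_i$ with Gram matrix $\mathbf Q$ and labels $\mathbf y\in\{\pm1\}^n$, training minimizes

$$\tfrac12\|\mathbf w\|^2+C\sum_i\ell(y_i\langle\mathbf w,\boldsymbol\phi_i\rangle).$$

A vector $\mathbf w$ is the unique minimizer if and only if $\mathbf w=C\sum_iv_i\boldsymbol\phi_i$ for a solution of

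$$v_i=y_i\beta_i,\qquad \beta_i\in-\partial\ell(z_i),\qquad z_i=y_i(\mathbf{Av})_i. \tag{1}$$

We call $v_i$ the *vote* and $z_i$ the *margin* of point $i$. Let $\mathbf q$ contain the kernel values between the test point and the training points. Up to the factor $C$, the test score is $p(\mathbf y)=\mathbf q^\top\mathbf v$, for any solution of (1). It satisfies $p(-\mathbf y)=-p(\mathbf y)$.

**Label-flipping and Certification.** By symmetry, let $+1$ be the class to be certified. Define

$$\rho=\min\{\|\tilde{\mathbf y}-\mathbf y\|_0:\ p(\tilde{\mathbf y})\le0\}\in\{0,\dots,n\},$$

so that the certified radius is $\rho-1$. An instance *of level $\kappa$* is a rational triple $(\mathbf A,\mathbf q,\mathbf y)$ with $\kappa(\mathbf A)\le\kappa$. A certificate has *error $\varepsilon$* at this level if it always returns a value in $[\rho-\varepsilon n-O(1),\rho]$. We write $\varepsilon_\ell(\kappa)$ for the infimum of the errors of polynomial-time certificates.

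**ScaLabelCert.** For a linear score $\mathbf c^\top\mathbf y$, the optimal attack flips the largest positive terms $c_iy_i$ until the score is nonpositive (Meyer et al., 2023; Mohgaonkar et al., 2026). When $b:=\ell''(0)$ exists, we write $\rho_{\rm lin}$ for the resulting number of flips with

$$\mathbf c=a(\mathbf I+b\mathbf A)^{-1}\mathbf q. \tag{2}$$

The factor $a$ does not affect $\rho_{\rm lin}$, which is computable in polynomial time for rational $b$. The case $b=0$ is the small-$C$ SVM, and $b>0$ is ridge regression.

## 3 Methodology: The Threshold and ShiftCert

### 3.1 The Tractability Threshold

Let $T\in[0,\infty]$ be the supremum of all $t\ge0$ such that $\ell$ is a polynomial of degree at most two on $[-t,t]$. Set

$$\kappa^*=\begin{cases}0&T=0,\\ T/(a+bT)&0<T<\infty,\\ \infty&T=\infty.\end{cases}$$

**Theorem 1 (Dichotomy).** *Fix $\ell$ and $\kappa>0$, and consider instances of level $\kappa$.*

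*(i) If $\kappa\le\kappa^*$, then $p(\tilde{\mathbf y})=\mathbf c^\top\tilde{\mathbf y}$ for all $\tilde{\mathbf y}$, and hence $\rho=\rho_{\rm lin}$.*

*(ii) If $\kappa>\kappa^*$, there is $\varepsilon>0$ such that, for every $\alpha\in(0,1)$, it is NP-hard to distinguish $\rho\le n^\alpha$ from $\rho\ge\varepsilon n$.*

The proof is in App. A.1 and A.5. Below the threshold, no margin can leave the interval on which $\ell$ is quadratic. Above it, a layered training set steers margins to a place where $\ell'$ is not affine. Any such nonlinearity, however weak, lets pairs of labels interact enough to encode Max-Cut. No smoothness away from $0$ is needed.

### 3.2 Certification Beyond the Threshold Through ShiftCert

Above $\kappa^*$, the count $\rho_{\rm lin}$ can exceed $\rho$. ShiftCert corrects it by returning the lower bound on $\rho$ in the next theorem, proved in App. A.2.

**Theorem 2 (ShiftCert).** *The following hold on instances of level $\kappa^*+\gamma$, with $\gamma>0$.*

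*(a) For the hinge loss $(1-z)_+$, where $\kappa^*=1$,*

$$\rho_{\rm lin}-\lceil\gamma n/2\rceil\le\rho\le\rho_{\rm lin}+10\sqrt\gamma\,n+1.$$

*(b) For the squared hinge loss $(1-z)_+^2$, where $\kappa^*=1/4$, and for $\gamma\le1/8$,*

$$|\rho-\rho_{\rm lin}|\le\lceil16\gamma n\rceil.$$

*(c) For cross-entropy $\log(1+e^{-z})$, where $\kappa^*=0$,*

$$|\rho-\rho_{\rm lin}|\le\lceil\gamma^3n/24\rceil.$$

For example, for cross-entropy with $n=50{,}000$ and $\kappa\le0.078$, the sorting count is within one flip of $\rho$.

## 4 Optimality Results

No polynomial-time method improves these rates by more than a constant factor.

**Theorem 3 (Optimal error).** *Suppose P ≠ NP. For $0<\gamma\le1/8$, the following rates hold with absolute constants.*

| Loss | $\kappa^*$ | $\varepsilon_\ell(\kappa^*+\gamma)$ |
|---|---|---|
| Hinge | $1$ | $\Theta(\gamma^{1/2})$ |
| Squared hinge | $1/4$ | $\Theta(\gamma)$ |
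| Cross-entropy | $0$ | $\Theta(\gamma^3)$ |

The upper bounds follow from Theorem 2. The lower bounds are proved in App. A.6.

**Where the Exponents Come From.** For the two differentiable losses, the rate measures how far $\ell'$ is from affine over the reachable margins. The hinge loss behaves differently. A point with $A_{ii}=s$ can lose at most $\gamma/s$ of its vote, and only when almost all of its kernel mass agrees with it. For small $s$, positive semidefiniteness spreads that mass over $\Omega(1/s)$ points, so the agreement is easy to disturb. The two effects balance at $s=\sqrt\gamma$.

## 5 Discussion

**Validity for Wide Neural Networks.** The algorithms apply to every kernel. All hard instances are realized by the NTK of a linear network. They are also realized by the NTK of a two-layer ReLU network whose first layer is trained (Lemma 3).

**Partition Aggregation Ensembles.** Overturning a binary majority vote costs the sum of a fixed number of the smallest per-partition values $\rho$. ShiftCert can therefore supply the base certificates of EnsembleCert (Mohgaonkar et al., 2026). If each of $N_p$ partitions is certified with error $\varepsilon$, the ensemble certificate loses at most $\varepsilon n+O(N_p)$ flips.

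**Scope.** We treat binary classification without an unregularized bias, as in the binary setting of ScaLabelCert. The lower bounds are worst-case statements in unbounded dimension, so particular datasets may be easier. The constants are not optimized, and we report no experiments.

## 6 Conclusion

Unless P = NP, a loss and a level $\kappa$ admit efficient exact certification only when training is linear in the labels. The boundary is given by one formula for all convex calibrated losses. Just beyond it, for three standard losses, shifting the linear certificate achieves the best possible error up to a constant factor.

## References

- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
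- N. Gupta, S. Prabhu, S. Chakraborty, R. Venkatesh. On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722, 2025.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Meyer, A. Albarghouthi, L. D'Antoni. The dataset multiplicity problem: How unreliable data impacts predictions. arXiv:2304.10655, 2023.
- A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- A. Moitra, D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.
- E. Rosenfeld, E. Winston, P. Ravikumar, J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. *ICML*, 2020.
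- M. Sabanayagam, L. Gosch, S. Günnemann, D. Ghoshdastidar. Exact certification of (graph) neural networks against label poisoning. *ICLR*, 2025.
- P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*, 2015.
- H. Xiao, B. Biggio, B. Nelson, H. Xiao, C. Eckert, F. Roli. Support vector machines under adversarial label contamination. *Neurocomputing*, 2015.
- J. Yang, L. Xu, L. Yu. Relabeling minimal training subset to flip a prediction. *Findings of EACL*, 2024.

## A Theoretical Details

### A.1 Theorem 1(i): Linearity Below the Threshold

Here $T>0$, since $\kappa^*\ge\kappa>0$. For any labeling $\mathbf y$, put $\mathbf v=a(\mathbf I+b\mathbf A)^{-1}\mathbf y$ and $\mathbf f=\mathbf{Av}$. Then $\mathbf v=a\mathbf y-b\mathbf f$, which means $\beta_i=a-bz_i$. If $T=\infty$, this solves (1).

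Otherwise $\kappa b<1$ and $\|\mathbf f\|_\infty\le\kappa(a+b\|\mathbf f\|_\infty)$. Hence $|z_i|\le\kappa a/(1-\kappa b)\le T$. The number $-a+bz$ is a subgradient of $\ell$ at every $z\in[-T,T]$, including the endpoints. So $\mathbf v$ again solves (1), and $p(\mathbf y)=\mathbf c^\top\mathbf y$. ∎

### A.2 Theorem 2: Validity and Tightness of ShiftCert

**Lemma 1.** *For any $\mathbf c$, $\mathbf y$ and $\theta\in[0,1]$, some $\mathbf y'$ within $\lceil\theta n\rceil$ flips of $\mathbf y$ satisfies $\mathbf c^\top\mathbf y'\le(1-\theta)\mathbf c^\top\mathbf y-\theta\|\mathbf c\|_1$.*

*Proof.* The positive terms $c_iy_i$ sum to $S=(\mathbf c^\top\mathbf y+\|\mathbf c\|_1)/2$. Flip the $\lceil\theta n\rceil$ largest, or all of them if there are fewer. The score drops by at least $2\theta S$. ∎

**Lemma 2.** *If $|\beta_i-a+bz_i|\le a\theta$ for all $i$ and all labelings, then $|\rho-\rho_{\rm lin}|\le\lceil\theta n\rceil$.*

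*Proof.* We may assume $\theta\le1$. By hypothesis, $\mathbf v=a(\mathbf I+b\mathbf A)^{-1}(\mathbf y+\mathbf e)$ with $\|\mathbf e\|_\infty\le\theta$. Thus $|p(\mathbf y)-\mathbf c^\top\mathbf y|\le\theta\|\mathbf c\|_1$ for every labeling. If either score is nonpositive at some labeling, Lemma 1 makes the other nonpositive with at most $\lceil\theta n\rceil$ further flips. ∎

**Proof of (b).** Here $a=b=2$ and $\beta_i=2-2z_i+2(z_i-1)_+$. The maximum $Z=\max_i|z_i|$ satisfies $Z\le2\kappa(1+Z)$, so $Z\le(1+4\gamma)/(1-4\gamma)\le1+16\gamma$. Apply Lemma 2 with $\theta=16\gamma$. ∎

**Proof of (c).** Here $a=1/2$, $b=1/4$ and $\beta_i=\frac12-\frac12\tanh(z_i/2)\in(0,1)$. Thus $|z_i|\le\gamma$. Since $|\tanh x-x|\le|x|^3/3$, Lemma 2 applies with $\theta=\gamma^3/24$. ∎

**Proof of (a).** Here $\mathbf c=\mathbf q$. For each labeling $\tilde{\mathbf y}$, fix a solution of (1), and put $B_{ij}=\tilde y_i\tilde y_jA_{ij}$ and $\mathbf u=\mathbf 1-\boldsymbol\beta\in[0,1]^n$. Then $\mathbf z=\mathbf B\boldsymbol\beta$. Moreover, $u_i>0$ implies $z_i\ge1$, and $\beta_i>0$ implies $z_i\le1$.

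*Lower bound.* If $u_i>0$, then $1\le z_i\le1+\gamma-\sum_j|B_{ij}|u_j$. Hence $\mathbf u^\top\mathbf{Bu}\le\gamma\|\mathbf u\|_1$. Also $\boldsymbol\beta^\top\mathbf B\boldsymbol\beta\le n$. Cauchy–Schwarz for the positive semidefinite matrix $\mathbf B$ gives

$$\|\mathbf u\|_1\le\mathbf u^\top\mathbf B\boldsymbol\beta\le\sqrt{\gamma n\|\mathbf u\|_1},\qquad\text{so}\qquad\|\mathbf u\|_1\le\gamma n.$$

Let $k=\lceil\gamma n/2\rceil$ and suppose $p(\tilde{\mathbf y})\le0$. Then $\mathbf q^\top\tilde{\mathbf y}\le\sum_iq_i\tilde y_iu_i$. The right side is at most the sum of the $2k$ largest positive terms $q_i\tilde y_i$, and hence at most twice the sum of the $k$ largest. Flipping those makes the linear score nonpositive. Thus $\rho_{\rm lin}\le\rho+k$.

*Upper bound.* Put $\nu=\sqrt\gamma$. We may assume $\nu\le1/10$ and $\mathbf q\ne\mathbf 0$, as the claim is otherwise trivial. By Lemma 1, some $\mathbf y'$ within $\rho_{\rm lin}+\lceil5\nu n\rceil$ flips of $\mathbf y$ has $\mathbf q^\top\mathbf y'\le-5\nu\|\mathbf q\|_1$. Obtain $\tilde{\mathbf y}$ by flipping each label of $\mathbf y'$ independently with probability $\nu$.

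We claim that $\mathbb Eu_i\le2\nu$. Write $s=A_{ii}$, $R=\sum_j|A_{ij}|$ and $W=\sum_{j:B_{ij}<0}|A_{ij}|$. If $u_i>0$, then $1\le z_i\le R-su_i-W$. So $u_i=0$ when $R<1$. When $R\ge1$, we have $s>0$ and

$$u_i\le(\gamma/s)\,\mathbf 1_{W\le\gamma}.$$

This proves the claim for $s\ge\nu$.

For $s<\nu$, condition on $\tilde y_i$. Each nonzero off-diagonal entry of row $i$ contributes to $W$ independently, with probability $\nu$ or $1-\nu$. Since $\mathbf A^2\preceq(1+\gamma)\mathbf A$,

$$\mathbb EW-\gamma\ge\nu(1-s)-\nu^2\ge0.8\nu,\qquad\operatorname{Var}W\le\nu(\mathbf A^2)_{ii}\le1.01\,\nu s.$$

Chebyshev's inequality gives $\Pr(W\le\gamma)\le2s/\nu$, and the claim follows.

Let $J$ be the set of random flips, and put $Z=\sum_i|q_i|(2\cdot\mathbf 1_{i\in J}+u_i)$. Then $p(\tilde{\mathbf y})\le\mathbf q^\top\mathbf y'+Z$ and $\mathbb E[Z/\|\mathbf q\|_1+|J|/n]\le5\nu$. Some outcome therefore has both $p(\tilde{\mathbf y})\le0$ and $|J|\le5\nu n$. It uses at most $\rho_{\rm lin}+10\nu n+1$ flips. ∎

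### A.3 From a Score Gap to a Radius Gap

We use one external hardness result (Berman & Karpinski, 1999). There is a rational $\xi\in(0,1]$ with the following property. Given a graph $(V,E)$ of maximum degree $3$ with $m$ edges and an integer $k\le m$, it is NP-hard to distinguish $\mathrm{mc}\ge k$ from $\mathrm{mc}\le k-\xi m$. Here $\mathrm{mc}$ is the size of a maximum cut.

**Response of One Point.** For $s>0$, let $z(F)$ minimize $\ell(z)+(z-F)^2/(2s)$. This proximal map is nondecreasing and $1$-Lipschitz (Moreau, 1965). Hence $h(F)=(z(F)-F)/s$ is nonincreasing and $(1/s)$-Lipschitz. It is the unique solution of $\beta\in-\partial\ell(F+s\beta)$. We have $h_0:=h(0)>0$, because $-\partial\ell(z)\subseteq[a,\infty)$ for $z\le0$. By (1), a point with $A_{ii}=s$ votes

$$v_i=y_ih(y_iF_i),\qquad F_i=\sum_{j\ne i}A_{ij}v_j. \tag{3}$$

We call $F_i$ its *field*.

**Realizing the Instances.** Call a symmetric matrix $\mathbf A$ with positive diagonal *nearly orthogonal* if $\|\mathbf N\|_2\le1/6$, where $N_{ij}=|A_{ij}|/\sqrt{A_{ii}A_{jj}}$ for $i\neq j$ and $N_{ii}=0$.

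**Lemma 3.** *Let $\mathbf A$ be nearly orthogonal, $C>0$, and $\mathbf q$ arbitrary. Then $\mathbf A/C$ and a positive multiple of $\mathbf q$ are the training and test kernel values of a dataset. This holds for the linear kernel, and for the ReLU NTK $\|\mathbf x\|\|\mathbf x'\|\,k(\cos\angle(\mathbf x,\mathbf x'))$ with $k(u)=u(1-\arccos(u)/\pi)$ (Du et al., 2019, up to scale).*

*Proof.* The matrix $\mathbf A$ is positive definite, which settles the linear case.

For $|u|\le1/2$, the value $k(u)$ has the sign of $u$ and $|k(u)|\ge|u|/3$. By continuity, each normalized off-diagonal entry of $\mathbf A$ therefore equals $k(u_{ij})$ for some $u_{ij}=u_{ji}$ with $|u_{ij}|\le3N_{ij}$. The matrix of these cosines, with unit diagonal, is within $1/2$ of $\mathbf I$ in spectral norm. It stays positive definite after adjoining the cosines for a sufficiently small multiple of $\mathbf q$. Take unit vectors with this Gram matrix, and rescale the training points to $\|\mathbf x_i\|^2=A_{ii}/C$. ∎

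Rescaling $\mathbf q$ does not change $\rho$, so we may choose test weights freely. Put $p^*=\max_{\mathbf y}p(\mathbf y)$. We say that level $\kappa$ has a *$(\Gamma,\Lambda)$-gap*, for constants $\Gamma,\Lambda>0$, if the following problem is NP-hard. Given a nearly orthogonal $\mathbf A$ with $\kappa(\mathbf A)\le\kappa$, weights $\mathbf q$ and a number $\tau\le\Lambda$, all rational, distinguish $p^*\ge\tau$ from $p^*\le\tau-\Gamma$.

**Lemma 4.** *If level $\kappa$ has a $(\Gamma,\Lambda)$-gap, then for every $\alpha\in(0,1)$ it is NP-hard at that level to distinguish $\rho\le n^\alpha$ from $\rho\ge\Gamma n/(8\Lambda)$. In particular, $\varepsilon_\ell(\kappa)\ge\Gamma/(8\Lambda)$ unless P = NP.*

*Proof.* Since $p$ is odd, $\min p=-p^*$ and $p^*\ge0$. We may thus assume $\tau\ge\Gamma$, as otherwise the second case is impossible.

Label the $n_0$ given points arbitrarily. Add $P=n_0^{\lceil1/\alpha\rceil}$ points with label $+1$, a fixed rational diagonal entry $s\in(0,\kappa]$, and zero off-diagonal entries. Near orthogonality is preserved. Each new point votes $y_ih_0$. Using a fixed rational approximation of $h_0$, give them equal test weights so that their total contribution $H$ lies in $[\tau-\Gamma/2,\tau]$.

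If $p^*\ge\tau$, relabeling the given points yields the score $H-p^*\le0$. So $\rho\le n_0\le n^\alpha$.

If $p^*\le\tau-\Gamma$, any attack that flips $j$ new points leaves a score of at least

$$H(1-2j/P)-\tau+\Gamma\ge\Gamma/2-2j\Lambda/P.$$

So $\rho\ge\Gamma P/(4\Lambda)\ge\Gamma n/(8\Lambda)$. A certificate with error below $\Gamma/(8\Lambda)$ would separate the two cases for all large $n$. ∎

### A.4 A Max-Cut Construction for Every Loss

**Intuition.** Each edge is represented by two *gate* points, which its endpoints perturb in opposite directions. The linear effects cancel, and a second difference remains. Layers of rapidly growing size place the gates at the desired field while receiving almost no feedback from them.

**Parameters.** Fix rationals $r,s>0$ with $r+2s\le\kappa$, and a rational Lipschitz constant $L\le1/s$ of $h$. The larger of the two possible votes at field $F$ is

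$$\Phi(F)=\max\{h(F),-h(-F)\}.$$

This function is nonincreasing and $L$-Lipschitz. Define

$$U_0=0,\qquad U_{j+1}=r\Phi(-U_j),\qquad\Delta(u,t)=\Phi(u+t)-2\Phi(u)+\Phi(u-t).$$

Since $U_1=rh_0>0$, the sequence $U_j$ is nondecreasing.

**Lemma 5.** *Let $D\ge1$, let $u\in[-U_D,U_D]$ be a rational multiple of $U_D$, and let $\delta\in(0,s/72]$ be rational. Suppose that $\Delta=\Delta(u,2\delta h_0)$ satisfies*

$$260\,h_0(L\delta)^3<\xi|\Delta|. \tag{4}$$

*Then level $\kappa$ has a $(\Gamma,\Lambda)$-gap with $\Gamma=\xi|\Delta|/5$ and $\Lambda=|\Phi(u)|+LU_D+|\Delta|$.*

*Proof.* For $1\le j\le D$, put $\varphi_j=\Phi(-U_{D-j})$, and put $\varphi_{D+1}=0$. Then $\varphi_j=\Phi(-r\varphi_{j+1})$ and $r\varphi_1=U_D$. Let $r_1=ru/U_D$, so that $r_1\varphi_1=u$, and let $r_j=-r$ for $j\ge2$. Write $\omega=-\operatorname{sign}\Delta$ and $x=L\delta\le1/72$.

*Construction.* Let $M$ be a large integer. The training set contains:

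- one point for each vertex of the graph;
- a set $S_0$ with two gates $e^+,e^-$ for each edge $e$;
- layers $S_1,\dots,S_D$ with $|S_j|=2mM^j$.

All diagonal entries equal $s$. For each edge $e=(i,i')$, oriented arbitrarily, set $A_{e^\pm,i}=\pm\delta$ and $A_{e^\pm,i'}=\pm\omega\delta$. Every entry between $S_{j-1}$ and $S_j$ equals $r_j/|S_j|$. The matrix is symmetric, and all other entries vanish.

For large $M$, every absolute row sum is at most $r+2s$. Moreover, $\|\mathbf N\|_2\le(6\delta+Dr/\sqrt M)/s\le1/6$. Let $\mu_j$ be the mean vote in $S_j$, with $\mu_{D+1}=0$. Choose the test weights so that

$$p=\mu_0+Lr\mu_1.$$

Below, the constants in $O(\cdot)$ do not depend on the graph, the labels or $M$.

*Step 1: the layers.* Let $X_V$, $X_j$ and $X$ be the largest absolute votes on $V$, on $S_j$ and overall, with $X_{D+1}=0$. By (3),

$$X_V\le h_0+6xX_0,\qquad X_0\le h_0+LrX_1+2xX_V,\qquad X_j\le h_0+LrX_{j+1}+LrX/M\quad(j\ge1).$$

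These inequalities give $X=O(1+X/M)$, so $X=O(1)$ for large $M$. The field on $S_j$, for $j\ge1$, is therefore $-r\mu_{j+1}+O(1/M)$. As $\Phi$ is nonincreasing and Lipschitz, downward induction gives

$$\mu_j\le\varphi_j+O(1/M)\qquad(1\le j\le D). \tag{5}$$

If each point of each $S_j$, $j\ge1$, gets the label that maximizes its vote at field $-r\varphi_{j+1}$, the same induction gives $\mu_j=\varphi_j+O(1/M)$.

*Step 2: the vertices.* For a vertex $i$, let $\eta_i=|v_i-h_0y_i|$. Let $\bar\eta$ be the mean of $\eta_i+\eta_{i'}$ over the edges. For a gate $g$, let $d_g=\Phi(F_g)-v_g\ge0$, and let $\bar d$ be the mean over the gates. The gate fields are

$$F_{e^\pm}=r_1\mu_1\pm\delta(v_i+\omega v_{i'}).$$

Together with (3), this gives

$$\eta_i\le x\sum_{e\ni i}|v_{e^+}-v_{e^-}|,\qquad|v_{e^+}-v_{e^-}|\le d_{e^+}+d_{e^-}+2x(2h_0+\eta_i+\eta_{i'}).$$

Degrees are at most $3$, so averaging yields $\bar\eta\le6x\,(2\bar d+4xh_0+2x\bar\eta)$. Hence

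$$\bar\eta\le13x\bar d+25h_0x^2. \tag{6}$$

*Step 3: the cut.* Define the ideal fields $F^\circ_{e^\pm}=u\pm\delta h_0(y_i+\omega y_{i'})$. The sum $\Phi(F^\circ_{e^+})+\Phi(F^\circ_{e^-})$ equals $2\Phi(u)$ if $y_i+\omega y_{i'}=0$, and $2\Phi(u)+\Delta$ otherwise. By the choice of $\omega$, the mean of $\Phi(F^\circ_g)$ over the gates is

$$G(\mathbf y)=\Phi(u)+\frac{\min(\Delta,0)}2+\frac{|\Delta|}{2m}\operatorname{cut}(\mathbf y),$$

where $\operatorname{cut}(\mathbf y)$ counts the edges with differently labeled endpoints. The mean of $L|F_g-F^\circ_g|$ is at most $R:=Lr|\mu_1-\varphi_1|+x\bar\eta$.

For every labeling, $\mu_0\le G(\mathbf y)+R-\bar d$. By (6), $x\bar\eta-\bar d\le25h_0x^3$. By (5), $\mu_1+|\mu_1-\varphi_1|\le\varphi_1+O(1/M)$. Therefore

$$p(\mathbf y)\le G(\mathbf y)+LU_D+25h_0x^3+O(1/M).$$

Conversely, label the vertices by a maximum cut and the layers as at the end of Step 1. Give each gate the label that maximizes its vote at $F^\circ_g$. Then $\mu_0\ge G(\mathbf y)-R$ and $\bar d\le2R$, with $R=x\bar\eta+O(1/M)$. Substitution in (6) gives $\bar\eta\le26h_0x^2+O(1/M)$. Thus

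$$p(\mathbf y)\ge G(\mathbf y)+LU_D-26h_0x^3-O(1/M).$$

*Step 4: the gap.* Put $p_0=\Phi(u)+\min(\Delta,0)/2+LU_D$. By (4), we can fix $M$, independently of the graph, so that

$$\Big|p^*-p_0-\frac{|\Delta|}{2m}\mathrm{mc}\Big|\le\frac{\xi|\Delta|}{10}.$$

Let $Y=p_0+|\Delta|k/(2m)-\xi|\Delta|/10$. The two cases of Max-Cut give $p^*\ge Y$ and $p^*\le Y-3\xi|\Delta|/10$. Fixed rational approximations of $p_0$ and $\Delta$ let us compute a rational $\tau\in[Y-\xi|\Delta|/10,Y]$. This $\tau$ is at most $\Lambda$ and has the required gap. ∎

### A.5 Theorem 1(ii): Hardness Above the Threshold

It remains to show that the layers can reach a nonlinearity.

**Lemma 6.** *If $r-s>\kappa^*$, then $\Phi$ is not affine on $[-U_D,U_D]$ for some $D$.*

*Proof.* Suppose otherwise, and let $U=\lim U_D\in(0,\infty]$. Then $\Phi$ is affine on $(-U,U)$, where consequently

$$|h(F)+h(-F)|=\Phi(F)+\Phi(-F)=2h_0.$$

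By continuity, $h(F)+h(-F)=2h_0>0$, so $\Phi=h$ on this interval. Thus $h$ and $z(F)=F+sh(F)$ are affine on its closure. Recall that $-h(F)\in\partial\ell(z(F))$, and that a convex function is the integral of any selection of its subgradients. If $z$ is nonconstant on the interval, $\ell$ is therefore a polynomial of degree at most two on its image.

If $U=\infty$, then $z(-sa)=0<z(0)$, so the image is $\mathbb R$. This gives $\kappa^*=\infty$, a contradiction.

If $U<\infty$, then $U=rh(-U)$. Hence $t:=-z(-U)=(r-s)h(-U)>0$ and $z(U)=2z(0)+t>t$. The image contains $[-t,t]$, so $t\le T$ and $h(-U)=a+bt$. It follows that $r-s=t/(a+bt)\le\kappa^*$, again a contradiction. ∎

**Proof of Theorem 1(ii).** Choose rationals $r,s>0$ with $\kappa^*+s<r\le\kappa-2s$, and let $L=1/s$. Take $D$ from Lemma 6. A continuous function whose second differences all vanish is affine. So $\Delta(u_0,t_0)\ne0$ for some $[u_0-t_0,u_0+t_0]\subseteq[-U_D,U_D]$. For every integer $K\ge1$,

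$$\Delta(u_0,t_0)=\sum_{|j|<K}(K-|j|)\,\Delta(u_0+jt_0/K,\ t_0/K).$$

The coefficients sum to $K^2$. Hence some $u\in(-U_D,U_D)$ has $|\Delta(u,t_0/K)|\ge|\Delta(u_0,t_0)|/K^2$.

Put $\delta=t_0/(2h_0K)$. The left side of (4) is $O(K^{-3})$, so for large $K$ both (4) and $\delta<s/72$ hold. These strict inequalities survive small perturbations that make $u/U_D$ and $\delta$ rational. Lemmas 5 and 4 finish the proof. ∎

### A.6 Theorem 3: The Matching Lower Bounds

By Lemma 4, it suffices to find gaps with $\Lambda=O(1)$ and $\Gamma$ of the stated order.

**Hinge Loss.** This case needs its own construction. Put

$$K=\lceil200/\sqrt\gamma\rceil,\qquad\gamma_0=K^{-2}\le\gamma,\qquad s=100/K\le\tfrac12,\qquad\sigma=\gamma_0/s=\frac1{100K}.$$

Create one point for each vertex. For each edge, create one gate and $K$ private *anchors*. Vertices and anchors have diagonal entry $1/2$, and gates have diagonal entry $s$. A gate has entry $(1-s)/K$ with each of its anchors and $\gamma_0/2$ with each of its two endpoints. All other entries vanish.

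Gate rows sum to $1+\gamma_0$, and all other rows sum to less than $1$. The edge–vertex incidence matrix has squared spectral norm at most $6$. Hence

$$\|\mathbf N\|_2^2\le\frac2s\Big(\frac1K+\frac{3\gamma_0^2}2\Big)\le\frac1{36}.$$

Call a gate *saturated* if all its $K+2$ neighbors share its label. Set $\beta=1-\sigma$ on saturated gates and $\beta=1$ elsewhere. A saturated gate then has margin $1+\gamma_0-s\sigma=1$. Any other gate has margin at most $1$, since one disagreeing neighbor subtracts at least $\gamma_0$. Vertices and anchors have margin below $1$. So this choice solves (1).

Assign test weight $1/m$ to each gate, $\sigma/(2m)$ to each anchor, and $\sigma\deg(i)/(4m)$ to vertex $i$. For fixed vertex labels, the score is maximized by labeling all gates and anchors $+1$. Indeed, a gate labeled $-1$ has a negative vote. For a gate labeled $+1$, flipping anchors costs at least $\sigma/m$ and gains at most $\sigma/m$.

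With these labels, the edge $(i,i')$ contributes $1/m$ times

$$1+\frac{K\sigma}2-\sigma\mathbf 1_{y_i=y_{i'}=1}+\frac\sigma4(y_i+y_{i'})=\frac{201}{200}-\frac\sigma2+\frac\sigma2\mathbf 1_{y_i\ne y_{i'}}.$$

Thus $p^*=201/200-\sigma/2+\sigma\,\mathrm{mc}/(2m)$. This gives a gap with $\Lambda=2$ and $\Gamma=\xi\sigma/2=\Omega(\sqrt\gamma)$.

**Squared Hinge Loss.** Choose a rational $s\in[\gamma/8,\gamma/4]$, and put $r=1/4+2s$, $L=2$ and $\delta=\xi s/300$. Here

$$\Phi(F)=h(F)=h_0(1-F)_+,\qquad h_0=2/(1+2s)\in[1,2].$$

Since $r-s>1/4$, Lemma 6 gives a $D$ with $U_D>1$. This $U_D$ is rational. It is at most $2$, because $U_{j+1}\le\frac58(1+U_j)$.

Take $u=1$. Then $\Delta=2\delta h_0^2$, and (4) follows from $1040\,\delta^2<\xi$. Lemma 5 gives $\Gamma=\Omega(\gamma)$ and $\Lambda=O(1)$.

**Cross-Entropy.** Choose a rational $r=s\in[\gamma/4,\gamma/3]$, and put $D=1$, $u=0$ and $\delta=\xi s/300$. With $g(z)=1/(1+e^z)$, we have $h(F)=g(z(F))>0$. Hence $\Phi=h$ and $h_0\in[2/5,1/2]$. Implicit differentiation gives

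$$h'=\frac{g'(z)}{1-sg'(z)},\qquad h''=\frac{g''(z)}{(1-sg'(z))^3}.$$

Since $-1/4\le g'<0$, we may take $L=1/4$, and the second denominator is at most $3/2$.

For $|F|\le2\delta h_0$, we have $z(F)\in[s/3,s]$. On $[0,1]$,

$$g''(z)=\frac{\tanh(z/2)}{4\cosh^2(z/2)}\ge\frac z{12},$$

because $g''(z)/z$ is decreasing and $g''(1)>0.09$. Therefore $h''(F)\ge s/54$ for these $F$, and

$$\Delta\ge(2\delta h_0)^2\,s/54\ge\delta^2s/100.$$

The left side of (4) is less than $3\delta^3=\xi\delta^2s/100$, so (4) holds. Lemma 5 gives $\Gamma=\Omega(\gamma^3)$ and $\Lambda=O(1)$. ∎

## B Extended Discussion and Related Work

**Models That Are Linear in the Labels.** Rosenfeld et al. (2020) use the linearity of least squares for randomized smoothing, and Meyer et al. (2023) give an exact greedy certificate for linear regression under label errors. Van Rooyen et al. (2015) show that a strongly regularized SVM is the kernel mean classifier. The closest work is Mohgaonkar et al. (2026), who give the row-sum condition and the resulting certificates for wide networks. Theorem 1(i) is a direct extension of these observations. The new results are its converse, ShiftCert, and the optimal rates.

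**Nonlinear Training.** Sabanayagam et al. (2025) and Sosnin et al. (2026) obtain exact certificates from mixed-integer programs. The NP-hardness of general mixed-integer programming does not by itself show that certification is hard. Yang et al. (2024) find small relabeling sets with influence functions, which gives attacks but no certificate.

**Hardness.** Gupta et al. (2025) reduce vertex cover to finding the fewest flips after which some linear separator fits the data and gives the test point a chosen label. Their problem involves neither a loss nor a regularizer. Moitra & Rohatgi (2023) prove conditional lower bounds for auditing least squares against sample deletions. Bounded-degree Max-Cut, padding and proximal maps are standard tools, which we combine here to locate the threshold.
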